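# Optimal approximation for structured sparse learning beyond the condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured sparse learning minimizes a convex loss plus a set function of the support. Existing dimension-free guarantees rely on good conditioning or on exact submodularity of the loss. We show that the relevant parameter is the spectral distance $\kappa$ from the Hessian to the quadratic forms that are submodular up to signs. This distance can stay bounded while the condition number diverges. For submodular and weakly DR-submodular penalties, we determine exactly which guarantees are achievable with subexponentially many value queries. In the submodular case, the loss of any solution can be matched at $2\kappa$ times its penalty, and the optimal ratio is asymptotic to $\sqrt{\kappa/2}$. The parameter is also necessary: for *every* quadratic term in a fixed number of variables, the optimal ratio for losses built from that term is $\tilde\Theta(\sqrt\kappa)$. Finally, for Gaussian process variance reduction on $d$ points with submodular costs and constant signal-to-noise ratio, the optimal ratio over all kernels is $\tilde\Theta(d^{1/3})$.

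## 1 Introduction

Many estimation and design problems ask for a vector that fits the data and has a cheap support. The fit is measured by a convex loss $\ell$. The cost is a set function $F$ that encodes groups, hierarchies or economies of scale, and is often submodular (Bach, 2010).

Two kinds of losses are known to help. If $\ell$ is well conditioned and $F$ is the cardinality, there are guarantees in terms of eigenvalues (Das & Kempe, 2011; Axiotis & Sviridenko, 2021). If $\ell$ is itself submodular, conditioning is irrelevant: the problem is exactly solvable for modular costs, or for nonnegative variables (Atamtürk & Gómez, 2018; Han et al., 2022; Bunton & Tabuada, 2022).

El Halabi & Jegelka (2020) proposed to treat the general problem as approximately submodular minimization. Their guarantee depends on the weak DR-supermodularity parameter $\beta$ of the reduction in loss. For smooth, strongly convex losses they show that $\beta>0$ almost surely, but obtain no bound in terms of the Hessian alone. For variance reduction their $\beta$ vanishes with the smallest eigenvalue of the kernel. This leaves a basic question: *which notion of closeness to submodularity determines how well structured sparse learning can be approximated?*

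Most related work concerns relaxations. The perspective relaxation extracts a diagonal matrix from the Hessian (Frangioni & Gentile, 2006; Pilanci et al., 2015; Dong et al., 2015), and has a counterpart for submodular penalties (Obozinski & Bach, 2016). Yi & Li (2026) derive approximation ratios by rounding a relaxation of cardinality-constrained ridge regression. Stronger relaxations extract $2\times2$ blocks (Atamtürk & Gómez, 2019; Frangioni et al., 2020), but we know of no approximation ratio for them. Under a cardinality constraint, essentially linear dependence on the condition number is necessary assuming the Small-Set Expansion Hypothesis (Lin et al., 2026). For general submodular costs, the standard reduction loses a factor $O(\sqrt d\log d)$ (Goemans et al., 2009).

We study the problem

$$\min_{S\subseteq V}\ H(S):=L(S)+F(S),\qquad L(S):=\min_{\operatorname{supp}(x)\subseteq S}\ell(x),\tag{1}$$

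where $\ell\ge0$ and $F$ is $\alpha$-weakly DR-submodular. The condition number compares $\ell$ with a separable quadratic, for which $L$ is *modular* up to a constant. We instead compare $\ell$ with any quadratic of factor width two, a class that contains all weighted graph Laplacians.

Such preconditioning seems incompatible with sparsity, because a change of basis destroys supports. However, the Lovász extension only examines one chain of supports at a time, and Gram–Schmidt orthogonalization preserves a chain. We can therefore use a different basis at every iteration. Our contributions are:

- an algorithm for Problem (1) whose guarantee depends only on $\alpha$ and the preconditioned condition number $\kappa$ (Theorem 1);
- an unconditional lower bound that matches its entire trade-off between loss and penalty, including constants (Theorem 3);
- a converse for every local quadratic term, showing that its distance to factor width two determines the approximability of the losses it generates (Theorem 4);
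- an algorithm and a lower bound that identify $1/3$ as the optimal exponent for variance reduction with submodular costs (Theorems 2 and 5).

## 2 Preliminaries

**Notation.** Let $V=\{1,\dots,d\}$, $F(i\mid S)=F(S\cup\{i\})-F(S)$, $f(S)=\sum_{i\in S}f_i$ for a vector $f$, and $\|x\|_M^2=x^\top Mx$. A *minorant* of a set function $J$ is an affine function $\underline J$ with $\underline J(\mathbf 1_S)\le J(S)$ for all $S$. A set $\hat S$ is an *$(a,b)$-approximation with error $\epsilon$* if

$$H(\hat S)\le aL(S)+bF(S)+\epsilon\qquad\text{for all }S\subseteq V.$$

The case $a=b$ is the usual approximation ratio.

**Function classes.** Throughout, $F$ is non-decreasing and $F(\emptyset)=0$. It is *$\alpha$-weakly DR-submodular*, for $\alpha\in(0,1]$, if $F(i\mid S)\ge\alpha F(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$ (Lehmann et al., 2006). Submodularity is the case $\alpha=1$.

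**Definition 1.** A differentiable loss $\ell$ is *$\kappa$-conditioned relative to* $M\succ0$ if, for all $x,y$,

$$\tfrac1\kappa\|y-x\|_M^2\le \ell(y)-\ell(x)-\nabla\ell(x)^\top(y-x)\le\|y-x\|_M^2 .$$

A matrix has *factor width at most $r$* if it is a sum of matrices $vv^\top$ with $|\operatorname{supp}(v)|\le r$. For $B\succeq0$, let $\kappa(B)\in[1,\infty]$ be the infimum of those $\kappa\ge1$ for which $M/\kappa\preceq B\preceq M$ for some $M$ of factor width at most two.

Factor width one means diagonal, so $\kappa(B)$ never exceeds the condition number. A quadratic form is submodular on $\mathbb R^d$ when its off-diagonal entries are nonpositive. The forms of factor width at most two are those that remain convex when their positive off-diagonal entries are negated (Boman et al., 2005). In this sense they are submodular up to signs.

The best $M$ can be found by a semidefinite program: $1/\kappa(B)$ is the largest $\gamma\le1$ with $\gamma B\preceq N\preceq B$ for some sum $N$ of positive semidefinite $2\times2$ principal blocks.

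**Submodular minimization.** We use one classical fact (Edmonds, 1970; Lovász, 1983). Let $J$ be submodular on a ground set $U$, and let $z\in[0,1]^U$. Sorting $z$ and taking marginal gains along the resulting chain gives a minorant of $J$ with

$$\underline J(z)=\int_0^1J(\{i:z_i>\theta\})\,d\theta.\tag{2}$$

**Computational model.** The penalty is given by a value oracle, and $\alpha,\kappa,M$ are known. We count as one step an evaluation of $\ell$ or $\nabla\ell$, or the exact minimization of $\ell$ plus a convex quadratic over a coordinate subspace. All other subproblems are convex quadratic programs. For rational quadratic losses, our algorithms therefore run in time polynomial in the input length and $\log(1/\epsilon)$. Our lower bounds give the algorithm a quadratic loss explicitly, allow unlimited computation, and count only queries to $F$.

## 3 Approximately submodular losses

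Our guarantees are described by two functions on $[0,1]$, one for the loss and one for the penalty:

$$\psi(t)=\frac{1-t}{1+(\kappa-1)t},\qquad h(t)=\max\Big\{\alpha t,\ 1-\frac{1-t}{\alpha}\Big\}.$$

**Definition 2.** A pair $a,b\ge1$ is *admissible* for $(\alpha,\kappa,r)$ if $a\,\psi(t)+b\,h(t/r)\ge1$ for all $t\in[0,1]$.

In Sections 3.1 and 3.2, $r\in\{1,2\}$, and $\ell\ge0$ is $\kappa$-conditioned relative to a matrix $M$ of factor width at most $r$. Omitted proofs are in the appendix.

### 3.1 Convex relaxation

Fix $z\in[0,1]^d$. Relabel the elements so that $z_1\ge\dots\ge z_d$, and put $S_k=\{1,\dots,k\}$ and $t_j=\min\{1,rz_j\}$.

We first treat quadratics of factor width $r$. Their set functions need not be submodular, but they satisfy a version of (2).

**Lemma 1.** *Let $q$ be a quadratic whose Hessian is positive definite and has factor width at most $r$. Let $L_q(S)=\min_{\operatorname{supp}(x)\subseteq S}q(x)$. With $O(d)$ convex quadratic programs one can compute a minorant of $L_q$ whose value at $z$ is at least $\int_0^1L_q(\{j:t_j>\theta\})\,d\theta$.*

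The proof combines known devices. We double the variables, as in roof duality (Hammer et al., 1984) and Laplacian solvers (Gremban, 1996). We then minimize over sign constraints (Topkis, 1978; Han et al., 2022).

The next lemma transfers this bound to every loss that is spectrally close to such a quadratic.

**Lemma 2.** *One can compute a minorant $\underline L_z$ of $L$ for which there are $c,w_1,\dots,w_d\ge0$ with*

$$L(S_k)\le c+\sum_{j>k}w_j\quad(0\le k\le d),\qquad \underline L_z(z)\ge c+\sum_jw_j\psi(t_j).$$

*The gradient of $\underline L_z$ has $\ell_1$-norm at most $2d\kappa\,\ell(0)$.*

For the penalty, El Halabi & Jegelka (2020, Lemma 1) show that $\alpha$ times the vector of marginal gains is a minorant. We need a refinement that is exact at the vertices of the cube.

**Lemma 3.** *Let $f_j=F(j\mid S_{j-1})$. One can compute a minorant $\underline F_z$ of $F$ with $\underline F_z(z)=\sum_jf_jh(z_j)$. Its gradient has $\ell_1$-norm at most $F(V)/\alpha$.*

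### 3.2 Algorithm and approximation guarantees

These minorants need not be tangent to a single convex function. The ellipsoid method does not require this.

**Lemma 4.** *Suppose that for each $z\in[0,1]^d$ we can compute an affine function $\Lambda_z$ whose gradient has $\ell_1$-norm at most $W$. Then we can query $O(d^2\log(2d+dW/\epsilon))$ points so that, for every $S$, some queried $z$ satisfies $\Lambda_z(z)\le\Lambda_z(\mathbf 1_S)+\epsilon$.*

The algorithm applies Lemma 4 to $\Lambda_z=a\underline L_z+b\underline F_z$. At each queried point it evaluates $H$ on the chain $S_0,\dots,S_d$. It returns the best set seen.

**Theorem 1.** *If $(a,b)$ is admissible for $(\alpha,\kappa,r)$, the algorithm returns an $(a,b)$-approximation with error $\epsilon$. Its number of steps is polynomial in $d$ and $\log(2+W/\epsilon)$, where $W=2ad\kappa\,\ell(0)+bF(V)/\alpha$.*

*Proof.* Fix a queried $z$ and let $p_j=\min\{1,bh(z_j)\}$. Since $z_j\ge t_j/r$ and $h$ is increasing, admissibility gives $1-p_j\le a\psi(t_j)$. For $\theta$ uniform in $[0,1]$, the set $\{j:p_j>\theta\}$ belongs to the chain and contains $j$ with probability $p_j$. By Lemmas 2 and 3,

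$$\min_kH(S_k)\le c+\sum_jw_j(1-p_j)+\sum_jf_jp_j\le a\underline L_z(z)+b\underline F_z(z)=\Lambda_z(z).$$

Also $\Lambda_z(\mathbf 1_S)\le aL(S)+bF(S)$ for every $S$. Lemma 4 completes the proof. ∎

Neither the guarantee nor the number of iterations involves the eigenvalues of $M$. The theorem also applies when $L$ is a sum of functions of the form (1), because the conclusions of Lemma 2 can be added.

**Corollary 1.** *The pair $(1,b)$ is admissible if and only if $b\ge r\kappa/\alpha$. For $r=2$, the least admissible ratio $a=b$ is*

$$\frac2\alpha\quad\text{if }\kappa\le\frac2\alpha,\qquad\qquad\frac{\kappa-1}{\sqrt{2\alpha\kappa}-1-\alpha/2}\quad\text{otherwise}.$$

*For $r=1$ and $\alpha=1$, it is $(1+\sqrt\kappa)/2$.*

### 3.3 Extension to strongly correlated features

When many features are positively correlated, $\kappa$ can be of order $d$, and Theorem 1 gives a ratio of order $\sqrt d$. We can do better if the smallest eigenvalue of the correlation matrix is bounded below, as in ridge regression with bounded features.

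**Theorem 2.** *Let $\ell\ge0$ be quadratic with Hessian $2Q\succ0$, where $Q\succeq\operatorname{diag}(Q)/s$. For every $a\ge1$, a deterministic polynomial-time algorithm returns an $(a,b)$-approximation with error $\epsilon$, where*

$$b=\frac1\alpha\Big(2+\frac32\sqrt{sd/a}\Big).$$

*In particular, the ratio for submodular penalties is $O((sd)^{1/3})$. The same holds when $L$ is a sum of functions of this form.*

The algorithm samples a support from $z$. If the sample is expensive, its *squared* marginal gains give a cutting plane.

### 3.4 Inapproximability results

The converse of Theorem 1 holds for all parameter values.

**Theorem 3.** *Fix $\alpha\in(0,1]$, $\kappa\ge1$, $r\in\{1,2\}$, and a pair $a,b\ge1$ that is not admissible. There is an $\epsilon>0$ such that finding an $(a,b)$-approximation with error $\epsilon$, with probability $1/2$, requires $2^{\Omega(d)}$ queries on the instances of Theorem 1.*

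Theorem 3 concerns the worst loss at distance $\kappa$. Another structure, far from factor width two, might still be easy. We now rule this out for losses built from local terms.

Let $B\succeq0$ be a $k\times k$ matrix. A *$B$-term* is a function $\|Dx-y\|_B^2$ in which each row of $D\in\mathbb R^{k\times d}$ has at most one nonzero entry. Thus each of the $k$ inputs is a scaled and shifted coordinate. A *$B$-loss* is a sum of $B$-terms and a nonnegative, separable, strictly convex quadratic.

**Theorem 4.** *For each $k$ there is a $c_k>0$ such that the following hold for every $k\times k$ matrix $B\succeq0$.*

1. *If $\kappa(B)<\infty$, Theorem 1 applies to every $B$-loss with $r=2$ and $\kappa=\kappa(B)$.*
2. *Let $a,b\ge1$ satisfy $ab\log_2(2b)\le c_k\kappa(B)$. For every randomized algorithm making $N$ queries, there are a $B$-loss and a submodular penalty on which it finds an $(a,b)$-approximation with error $1/4$ with probability at most $(N+1)2^{-\lfloor c_kd/b^2\rfloor}$.*

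For fixed $k$ and finite $\kappa=\kappa(B)$, the optimal ratio for $B$-losses with submodular penalties therefore lies between $\Omega(\sqrt{\kappa/\log(2\kappa)})$ and $O(\sqrt\kappa)$.

There is also a dichotomy. The distance $\kappa(B)$ is finite exactly when the range of $B$ is spanned by vectors with at most two nonzero entries. In that case a constant ratio is achievable. In every other case, polynomially many queries give no ratio better than $\Omega(\sqrt{d/\log d})$.

The main step is to show that any matrix far from factor width two can simulate addition.

**Lemma 5.** *For each $k$ there is a $C_k$ with the following property. Let $B\succ0$ be $k\times k$, and let $C_k\le\kappa<\kappa(B)$. There is a sum $E$ of $B$-terms, in three variables $x_1,x_2,x_3$ and at most $C_k$ auxiliary variables, such that:*

- *$E\ge(x_1+x_2-x_3)^2$ for all values of the variables;*
- *if $x_3=x_1+x_2$, some choice of the auxiliary variables gives $E\le C_k(x_1^2+x_2^2)/\kappa$.*

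A binary tree of these gadgets makes many coordinates almost interchangeable. A submodular penalty can then hide which of them are cheap together.

## 4 Applications

Write $G(S)=L(\emptyset)-L(S)$. A $(1,b)$-approximation satisfies $F(\hat S)-G(\hat S)\le bF(S)-G(S)+\epsilon$. In Theorem 1 the empty set is a candidate, so the left side is also nonpositive. Taking $b=r\kappa/\alpha$ and combining the two bounds gives

$$F(\hat S)-G(\hat S)\le\frac{F(S)}\alpha-\frac{G(S)}{r\kappa}+\epsilon.\tag{3}$$

This has the form of the guarantee of El Halabi & Jegelka (2020), with the explicit value $\beta=1/(r\kappa)$.

### 4.1 Structured sparse learning

With $r=1$, (3) holds for every smooth and strongly convex loss, without any randomness in the data.

With $r=2$, it covers ill-conditioned losses that are not submodular. Suppose that each local term has the constant vectors as its kernel, and has nonzero eigenvalues within a factor $\kappa$ of each other. Comparing each term with a clique Laplacian shows that Theorem 1 applies, whatever the weights of the terms. Scalar elliptic finite-element problems on well-shaped meshes are of this type (Boman et al., 2008). Their condition number grows under mesh refinement, while $\kappa$ does not.

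The comparison need not be made term by term. On a cycle, consider

$$\ell(x)=\sum_i\lambda_i(x_i-y_i)^2+\sum_i(3x_{i+1}-4x_i+x_{i-1})^2,\qquad\lambda_i>0.$$

With $\delta_i=x_{i+1}-x_i$, the second sum is $\sum_i(3\delta_i-\delta_{i-1})^2$. It lies between $4\|\delta\|^2$ and $16\|\delta\|^2$, so $\kappa\le4$. The ratio is thus below $2.26$ for every submodular penalty, although the condition number diverges as $\lambda\to0$.

### 4.2 Batch Bayesian optimization

Let $f\sim\mathcal N(0,K)$ be a Gaussian process on $d$ points. Each point can be observed with independent Gaussian noise of variance $\sigma^2$. Let $L(S)$ be the total posterior variance after observing $S$, so that $G$ is the variance reduction. Then

$$L(S)=\sum_j\ \min_{\operatorname{supp}(x)\subseteq S}\big[K_{jj}-2(Kx)_j+x^\top(K+\sigma^2I)x\big].$$

Guarantees for greedy selection concern the number of observations (Mussmann, 2026). El Halabi & Jegelka (2020) allow costs with economies of scale, and obtain a $\beta$ that is at most $\lambda_{\min}(K)/\lambda_{\max}(K)$. Equation (3) improves this to $(\sigma^2+\lambda_{\min}(K))/(\sigma^2+\lambda_{\max}(K))$.

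Theorem 2 needs no spectral assumption. It applies whenever $K_{ii}\le(s-1)\sigma^2$ for all $i$, and its exponent is optimal.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $s\ge2$ and $a,b\ge1$. For every randomized algorithm making $N$ queries, there is an instance with $K_{ii}\le(s-1)\sigma^2$ and submodular $F$ on which it finds an $(a,b)$-approximation with error $1/4$ with probability at most*

$$(N+1)\,2^{-\lfloor cd/(b^2(1+a/s))\rfloor}.$$

Thus, for $2\le s\le\sqrt{d/\log d}$, the optimal ratio with polynomially many queries lies between $\Omega((sd/\log d)^{1/3})$ and $O((sd)^{1/3})$.

## 5 Conclusion

The spectral distance to factor width two gives exact approximation thresholds for structured sparse learning with weakly DR-submodular penalties. It also determines the approximability of each local quadratic model, up to a logarithmic factor and a constant depending on the arity. For variance reduction, the optimal ratio grows as the cube root of the number of points.

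Logarithmic gaps remain in Theorems 4 and 5, and we have not optimized $c_k$. The lower bounds use oracle access to the penalty, so particular explicit penalties may admit better ratios.

## A Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** For $r=1$, $L_q$ is modular up to a constant, and (2) applies.

Let $r=2$, and write the quadratic part of $q$ as $x^\top Nx$. Define $\bar N$ by $\bar N_{ii}=N_{ii}$ and $\bar N_{ij}=-|N_{ij}|$ for $i\ne j$. Write $N=\sum_vvv^\top$, where each $v$ is supported in a pair $\{i,j\}$. Then $x^\top\bar Nx\ge\sum_v(|v_ix_i|-|v_jx_j|)^2$, so $\bar N\succeq0$. Hence

$$\hat q(x,x')=q\Big(\frac{x-x'}2\Big)+\frac14\|x+x'\|_{\bar N}^2$$

is convex and bounded below. Its quadratic part is

$$\tfrac14\big[x^\top(N+\bar N)x+x'^\top(N+\bar N)x'+2x^\top(\bar N-N)x'\big].$$

All mixed coefficients are nonpositive, so $\hat q$ is submodular on $\mathbb R^{2d}$. For $S,T\subseteq V$, define

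$$\hat L(S,T)=\min\{\hat q(x,x'):\ x_i,x_i'\le0\text{ for }i\notin S,\ \ x_i,x'_i\ge0\text{ for }i\in T\}.$$

Take minimizers for $(S,T)$ and $(S',T')$. Their coordinatewise maximum is feasible for $(S\cup S',T\cup T')$, and their minimum is feasible for $(S\cap S',T\cap T')$. Thus $\hat L$ is submodular on two disjoint copies of $V$.

Both $x_i$ and $x_i'$ vanish on $T\setminus S$, so $\hat L(S,T)\ge L_q(S\cup(V\setminus T))$. Taking $x'=-x$ shows that $\hat L(S,V\setminus S)=L_q(S)$.

Apply (2) to $\hat L$ at $(z,\mathbf 1-z)$, and compose the resulting minorant with $z'\mapsto(z',\mathbf 1-z')$. This gives a minorant of $L_q$. Its value at $z$ is

$$\int_0^1\hat L(\{z_i>\theta\},\{z_i<1-\theta\})\,d\theta\ \ge\ \int_0^1L_q(\{z_i>\min(\theta,1-\theta)\})\,d\theta .$$

The claim follows because $2\min(\theta,1-\theta)$ is uniform on $[0,1]$.

All values of $L_q$ and $\hat L$ lie in $[\min q,q(0)]$. In both cases the gradient of the minorant therefore has $\ell_1$-norm at most $2d(q(0)-\min q)$. ∎

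**Proof of Lemma 2.** Choose an $M$-orthonormal basis whose first $k$ vectors span $\mathbb R^{S_k}$, for every $k$. Let $\tilde\ell$ be $\ell$ in these coordinates. It is $\kappa$-conditioned relative to the identity.

Let $\xi$ minimize

$$\tilde\ell(\xi)+\frac1\kappa\sum_{j:\,t_j>0}\frac{1-t_j}{t_j}\,\xi_j^2\qquad\text{subject to }\xi_j=0\text{ whenever }t_j=0.$$

Put $g=\nabla\tilde\ell(\xi)/2$, $u=\xi-g$, $c=\tilde\ell(\xi)-\|g\|^2$, $w_j=u_j^2$ and $D_j=1+(\kappa-1)t_j$. For every $j$ we have $(1-t_j)\xi_j+\kappa t_jg_j=0$. Therefore

$$g_j=-\psi(t_j)u_j,\qquad \xi_j-\kappa g_j=\kappa u_j/D_j .$$

Completing the squares in Definition 1 gives, for all $\eta$,

$$q(\eta):=c-(\kappa-1)\|g\|^2+\tfrac1\kappa\|\eta-\xi+\kappa g\|^2\ \le\ \tilde\ell(\eta)\ \le\ c+\|\eta-u\|^2 .$$

The upper bound at $\eta=u$ shows that $c\ge0$. At $\eta=(u_1,\dots,u_k,0,\dots,0)$ it gives the stated bound on $L(S_k)$.

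In the original coordinates, $q$ has Hessian $2M/\kappa$. Let $\underline L_z$ be the minorant of $L_q\le L$ from Lemma 1. On the chain,

$$L_q(S_k)=c-(\kappa-1)\|g\|^2+\sum_{j>k}\kappa w_j/D_j^2 .$$

The set $\{j:t_j>\theta\}$ belongs to the chain and omits $j$ with probability $1-t_j$. Hence

$$\underline L_z(z)\ge c+\sum_jw_j\,\frac{\kappa(1-t_j)-(\kappa-1)(1-t_j)^2}{D_j^2}=c+\sum_jw_j\psi(t_j).$$

Finally, $q(0)\le\ell(0)$ and $\|g\|^2\le\tilde\ell(\xi)\le\ell(0)$. Thus $q(0)-\min q\le\kappa\ell(0)$, which gives the gradient bound. ∎

**Proof of Lemma 3.** The two branches of $h$ agree at $1/(1+\alpha)$. Let $T=\{j:z_j>1/(1+\alpha)\}$, which belongs to the chain, and define

$$\underline F_z(z')=\sum_{j\in T}f_j\Big(1-\frac{1-z_j'}\alpha\Big)+\alpha\sum_{j\notin T}f_jz_j'.$$

Its value at $z$ and its gradient bound are immediate. For any $S$, weak DR-submodularity gives

$$F(T)-F(S\cap T)=\sum_{j\in T\setminus S}F\big(j\mid(S\cap T)\cup S_{j-1}\big)\le\frac{f(T\setminus S)}\alpha,$$

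$$F(S)-F(S\cap T)=\sum_{j\in S\setminus T}F(j\mid S\cap S_{j-1})\ge\alpha f(S\setminus T).$$

Subtracting yields $F(S)\ge F(T)-f(T\setminus S)/\alpha+\alpha f(S\setminus T)=\underline F_z(\mathbf 1_S)$. ∎

### A.2 Proofs for Section 3.2

**Proof of Lemma 4.** Run the ellipsoid method (Grötschel et al., 1988) from a ball containing the cube. If the center $z$ is outside the cube, cut with a violated facet. Otherwise query $z$ and keep the halfspace $\{z':\Lambda_z(z')\le\Lambda_z(z)\}$. If $\Lambda_z$ is constant, the conclusion holds and we stop.

Suppose the conclusion fails for some $S$. Then every point of the cube within $\ell_\infty$-distance $\epsilon/W$ of $\mathbf 1_S$ survives all cuts. These points have volume $\min\{1,\epsilon/W\}^d$. Each cut shrinks the volume of the ellipsoid by a factor $e^{-\Omega(1/d)}$, which gives a contradiction after the stated number of steps. ∎

**Proof of Corollary 1.** The function $\psi$ is convex, with $\psi(0)=1$ and $\psi'(0)=-\kappa$. Also $h(t)\ge\alpha t$, with equality for $t\le1/2$. This proves the first claim.

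For the other claims, the least ratio is the reciprocal of $\min_t(\psi(t)+\gamma t)$, with $\gamma=\alpha/2$ and $\gamma=1$ respectively. For $\kappa=1$ the minimum is $\gamma$. For $\kappa>1$, substitute $D=1+(\kappa-1)t\in[1,\kappa]$ to get

$$\psi(t)+\gamma t=\frac{\kappa/D+\gamma D-1-\gamma}{\kappa-1}.$$

This is minimized at $D=\min\{\kappa,\sqrt{\kappa/\gamma}\}$, which gives the formulas. ∎

### A.3 Proofs for Section 3.3

**Proof of Theorem 2.** To simplify notation, rescale the coordinates so that $Q\succeq I$ and $Q_{ii}=s$. Fix a parameter $\lambda>0$ and a point $z\in[0,1]^d$.

*A minorant of the loss.* Let $x$ minimize $\ell(x)+\sum_{z_i>0}x_i^2(1-z_i)/z_i$ subject to $\operatorname{supp}(x)\subseteq\operatorname{supp}(z)$. Let $P$ be the minimum, and let $g=\nabla\ell(x)/2$. Since $\ell(y)\ge\ell(x)-\|g\|^2+\|y-x+g\|^2$, the function

$$\underline L(z')=\ell(x)-\|g\|^2+\sum_i(1-z_i')(x_i-g_i)^2$$

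is a minorant of $L$. The optimality conditions $(1-z_i)x_i+z_ig_i=0$ give $\underline L(z)=P$. Its gradient has $\ell_1$-norm at most $\ell(0)+\|g\|^2\le(1+sd)\ell(0)$.

*Rounding.* Let $p_i=1$ if $z_i\ge1/2$, and $p_i=\min\{1,2sz_i/a\}$ otherwise. Include each $i$ in $S$ independently with probability $p_i$. Set $\hat x_i=x_i/p_i$ on $S$ and $\hat x_i=0$ elsewhere. For $z_i>0$ we have $s(1/p_i-1)\le a(1-z_i)/z_i$, so

$$\mathbb E\,\ell(\hat x)=\ell(x)+s\sum_{z_i>0}x_i^2(1/p_i-1)\le aP.$$

It follows that

$$\Xi:=\ell(\hat x)+\frac\lambda2\sum_{i\in S:\ z_i<1/2}\frac1{z_i}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le aP+\frac{\lambda sd}a.$$

The quantity $\Xi$ is a quadratic polynomial in the indicators of $S$. The method of conditional expectations therefore finds an $S$ with $\Xi\le\mathbb E\,\Xi$.

*The cut.* Let $f_i=F(i\mid S\cap\{1,\dots,i-1\})$ for $i\in S$, and $f_i=0$ otherwise. Thus $F(S)=f(S)$. If $z_i\ge1/2$, then $f_i\le2f_iz_i$. For the other elements of $S$, we have $f_i\le f_i^2z_i/(2\lambda)+\lambda/(2z_i)$. Hence $H(S)\le\Lambda_z(z)$, where

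$$\Lambda_z(z')=a\underline L(z')+\frac{\lambda sd}a+\sum_i\Big(2f_i+\frac{f_i^2}{2\lambda}\Big)z_i'.$$

Fix any $S^*$ and put $\nu=F(S^*)/\alpha$. Weak DR-submodularity gives $f(S^*)\le F(S\cap S^*)/\alpha\le\nu$, and so $\sum_{i\in S^*}f_i^2\le\nu^2$. By Lemma 4, one of the rounded sets satisfies

$$H(S)\le aL(S^*)+2\nu+\frac{\lambda sd}a+\frac{\nu^2}{2\lambda}+\epsilon .$$

This is the claimed bound if $\nu/2\le\lambda\sqrt{sd/a}\le\nu$.

*Choosing $\lambda$.* If $F(S^*)>0$, then $F(\{i\})\le F(S^*)\le dF(\{i\})/\alpha$ for some $i$. It therefore suffices to try $O(d\log(2d/\alpha))$ powers of two and keep the best set. We also try the set $\{i:F(\{i\})=0\}$. It has penalty zero and contains every $S^*$ with $F(S^*)=0$.

For a sum of losses, add the minorants $\underline L$ and the terms $\ell(\hat x)$, using the same $S$ for all of them. ∎

### A.4 Proofs for Section 3.4

The hidden penalties below build on the truncated rank functions of Svitkina & Fleischer (2011) and Goemans et al. (2009). For $\alpha=\kappa=1$ and $r=2$, Theorem 3 is essentially the known lower bound for submodular vertex cover (Goel et al., 2009; see also Iwata & Nagano, 2009).

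**Proof of Theorem 3.** By continuity, there is a $t\in(0,1)$ with $a\psi(t)+bh(t/r)<1$. Put $\rho=t/r$. Choose $\delta\in(0,t)$ and $\epsilon>0$ so that

$$a(\psi(t-\delta)+\delta)+b(h(\rho)+\delta/\alpha)+\epsilon<1.\tag{4}$$

*The loss.* We may assume $d=rn$, by adding a dummy coordinate if necessary. Partition $V$ into $n$ groups of size $r$. Let $y_g$ be the sum of the coordinates of $x$ in group $g$, and let $\bar y$ be the mean of the $y_g$. Set

$$\ell(x)=(\bar y-1)^2+\frac1{\kappa n}\sum_g(y_g-\bar y)^2+\frac{\delta\|x\|^2}{\kappa^2n},\qquad\|x\|_M^2=\frac1n\sum_gy_g^2+\frac{\delta\|x\|^2}{\kappa^2n}.$$

Then $M$ has factor width at most $r$, and $\ell$ is $\kappa$-conditioned relative to $M$.

Suppose $S$ meets a fraction $\theta$ of the groups. The first two terms of $\ell$ have minimum $\psi(\theta)$, attained at $y_g=\kappa/(1+(\kappa-1)\theta)\le\kappa$ on those groups. Thus $\psi(\theta)\le L(S)\le\psi(\theta)+\delta$. Since $\psi(\theta)\ge1-\kappa\theta$, the function $F_0(S)=\min\{1,\kappa|S|/n\}$ satisfies $L+F_0\ge1$.

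*The penalty.* Independently for each group, with probability $t$, put one uniformly random element of the group in $R$. Define

$$X=\tfrac\kappa n|S\cap R|,\qquad Y=\tfrac\kappa n|S\setminus R|,\qquad\bar X=\min\{X,\rho+\delta\}.$$

Let $\gamma_1=h(\rho)/\rho\in[\alpha,1]$ and $\gamma_2=(1-h(\rho))/(1-\rho)\in[1,1/\alpha]$. Since $\rho\gamma_1+(1-\rho)\gamma_2=1$,

$$\Phi(x,y):=\min\{x+y,\ \gamma_1x+\gamma_2y+(\gamma_2-\gamma_1)\delta\}=x+y-(\gamma_2-\gamma_1)\big((1-\rho)x-\rho y-\delta\big)_+ .$$

Set $J(S)=\Phi(\bar X,Y)$ and $F_R=\min\{1,J\}$. Both functions are normalized and non-decreasing.

For $i\in R$, the marginal gain of $J$ is between $\gamma_1$ and $1$ times that of the submodular function $\bar X$. For $i\notin R$, it lies in $[\kappa/n,\gamma_2\kappa/n]$. So $J$ is $\alpha$-weakly DR-submodular. The same holds for $F_R$, because $F_R(i\mid S)=\min\{J(i\mid S),(1-J(S))_+\}$. Moreover,

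$$F_R(R)\le\gamma_1(\rho+\delta)+(\gamma_2-\gamma_1)\delta\le h(\rho)+\delta/\alpha.$$

*Indistinguishability.* Call $S$ typical if $(1-\rho)X-\rho Y\le\delta$. For a typical set, $J(S)=\bar X+Y$. If in addition $\bar X<X$, then $Y>1-\rho-\delta$, and so $\bar X+Y>1$. In either case $F_R(S)=F_0(S)$.

The count $|S\cap R|$ is a sum of $n$ independent indicators with total mean $\rho|S|$. By Hoeffding's inequality, a fixed $S$ is atypical with probability at most $e^{-2\delta^2n/\kappa^2}$. The same bound holds for the event $|R|<(t-\delta)n$.

Fix the random bits of an algorithm making $N$ queries, and run it on $F_0$. With probability at least $1-(N+2)e^{-2\delta^2n/\kappa^2}$, all its queries and its output are typical, and $|R|\ge(t-\delta)n$. It then behaves identically on $F_R$ and returns a set with $H\ge1$. By (4), this exceeds $aL(R)+bF_R(R)+\epsilon$. Averaging over the random bits proves the theorem. ∎

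**Proof of Lemma 5.** All implicit constants depend only on $k$. We may assume $k\ge3$, since otherwise $\kappa(B)=1$. As in linearity testing, the variables will be the values of a function $\phi$ on $\mathbb R^2$, and linear functions will have small energy.

*Step 1: a witness to the distance.* Let $\Sigma=B^{-1}$, and define $M_0\succ0$ by

$$\|x\|_{M_0}^2=\sum_{|U|=2}x_U^\top(\Sigma_{UU})^{-1}x_U .$$

The summand for $U$ is the maximum of $(c^\top x)^2$ over vectors $c$ supported in $U$ with $\|c\|_\Sigma\le1$. It is therefore at most $\|x\|_B^2$. So $M_0$ has factor width at most two, and $M_0\preceq k^2B$.

Since $\kappa<\kappa(B)$, we cannot have $B\preceq(\kappa/k^2)M_0$. Choose $u$ with $\|u\|_{M_0}=1$ and $\|u\|_B>\sqrt\kappa/k$, and put $v=Bu/\|u\|_B$. Then

$$v^\top u>\sqrt\kappa/k,\qquad|v^\top x|\le\|x\|_B\ \text{ for all }x,\qquad|c^\top u|\le\|c\|_\Sigma\ \text{ if }|\operatorname{supp}(c)|\le2.$$

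*Step 2: reduction to the plane.* Draw $\xi,\zeta\sim\mathcal N(0,\Sigma)$ independently. Each of the following four events fails with probability at most $1/10$:

- $\|\xi\|_B^2\le10k$;
- $\|\zeta\|_B^2\le10k$;
- $|\xi_l|\ge\|e_l\|_\Sigma/(10k)$ for all $l$;
- $|c^\top\zeta|\ge\|c\|_\Sigma/(10k^2)$ for all $c=e_l/\xi_l-e_{l'}/\xi_{l'}$ with $l\ne l'$.

The first two bounds follow from Markov's inequality. The others follow from $\Pr(|\mathcal N(0,1)|\le\eta)\le\eta$, conditioning on $\xi$ for the last. Fix an outcome in all four events.

Put $t_l=\zeta_l/\xi_l$, $\omega_l=u_l/\xi_l$ and $w_l=v_l\xi_l$. Since $|\zeta_l|\le\|e_l\|_\Sigma\|\zeta\|_B$, we have $|t_l|=O(1)$. Step 1 gives $|\omega_l|\le10k$ and $|\omega_l-\omega_{l'}|\le10k^2|t_l-t_{l'}|$.

The $t_l$ are distinct. Relabel so that $t_1<\dots<t_k$, and let $W_j=w_1+\dots+w_j$. Summation by parts gives

$$\frac{\sqrt\kappa}k<\sum_lw_l\omega_l=W_k\omega_k+\sum_{j<k}W_j(\omega_j-\omega_{j+1}).$$

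Here $|W_k|=|v^\top\xi|=O(1)$. So, for large enough $C_k$, there is a $j<k$ such that $W:=W_j$ and $\tau:=t_{j+1}-t_j$ satisfy

$$|W|\tau=\Omega(\sqrt\kappa),\qquad0<\tau=O(1).\tag{5}$$

Call $\phi:\mathbb R^2\to\mathbb R$ *homogeneous* if $\phi(\lambda p)=\lambda\phi(p)$ for all real $\lambda$. On the space of homogeneous functions, consider the linear functionals

$$\mathcal T_{p,q}(\phi)=\sum_lw_l\,\phi(p+t_lq),\qquad p,q\in\mathbb R^2 .$$

Call a functional *short* if it is a linear combination of $O(1)$ of these, with all coefficients and all $\|p\|,\|q\|$ of size $O(1)$. Steps 3–5 show that

$$W\tau\,[\phi(e_1)+\phi(e_2)-\phi(e_1+e_2)]\quad\text{is short.}\tag{6}$$

*Step 3: separating the two sides of the gap.* In indeterminates $X_1,\dots,X_k,Z$, let $P_1=\prod_{l\le j}(Z-X_l)$ and $P_2=\prod_{l>j}(Z-X_l)$. Their resultant has a Bézout representation

$$\mathrm{Res}=\prod_{l\le j<l'}(X_l-X_{l'})=U_1P_1+U_2P_2,$$

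where the integer polynomials $U_1,U_2$ depend only on $j$ and $k$. Write $U_2P_2=\sum_n\pi_n(X)Z^n$. At $Z=X_l$, this polynomial equals $\mathrm{Res}$ if $l\le j$, and zero otherwise. Hence

$$\sum_n\pi_n(X)\sum_lw_lX_l^n=W\cdot\mathrm{Res}.$$

Substitute for $X_l$ the operator that translates the argument of a function by $t_lq$. These operators commute. Apply both sides to $\phi$ and evaluate at $p$, where $\|p\|,\|q\|=O(1)$.

The left side is short, because $(\sum_lw_lX_l^n\phi)(p)=\mathcal T_{p,nq}(\phi)$, and each monomial of $\pi_n$ only translates $p$ by $O(1)$. On the right, write each factor as $X_l(1-X_{l'}X_l^{-1})$ and absorb the monomial into $p$. This shows that

$$\mathcal S_{p,q}(\phi)=W\sum_I(-1)^{|I|}\phi(p+\delta_Iq),\qquad\delta_I=\sum_{(l,l')\in I}(t_{l'}-t_l),$$

is short. Here $I$ ranges over all sets of pairs $(l,l')$ with $l\le j<l'$. We have $\delta_\emptyset=0$, and $\delta_I\ge\tau$ for every other $I$.

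*Step 4: isolating one term.* We use the differencing argument familiar from the Darmois–Skitovich theorem (Kagan et al., 1973). Let $K=O(1)$ be the number of nonempty sets $I$. Fix $y\in\mathbb R^2$ with $\|y\|\le\tau$, and write $\Delta_y\phi(p)=\phi(p+y)-\phi(p)$.

For each nonempty $I$, take the difference of $\mathcal S_{p,q}$ under the shift $(p,q)\mapsto(p+y,\,q-y/\delta_I)$. This difference annihilates the term indexed by $I$, and acts as $\Delta_y$ on the term indexed by $\emptyset$. The $K$ differences commute, and each shift has size $O(1)$. Applying all of them at $(p,0)$ shows that $W\Delta_y^K\phi(p)$ is short for $\|p\|=O(1)$.

Now take $y=\tau e_i$ and replace $p$ by $\tau p$. By homogeneity, $W\tau\,\Delta_{e_i}^K\phi(p)$ is short for $i=1,2$ and $\|p\|=O(1)$.

*Step 5: from high-order differences to addition.* Suppose a homogeneous $\phi$ satisfies $\Delta_{e_i}^K\phi(p)=0$ for $i=1,2$ and all $p\in\{0,\dots,2K\}^2$. On this grid, $\phi$ then agrees with a polynomial $\pi$ of degree less than $K$ in each variable. The identity $\pi(2p)=2\pi(p)$ holds on $\{0,\dots,K\}^2$, and hence everywhere. Thus $\pi$ is linear, and $\phi(e_1)+\phi(e_2)-\phi(e_1+e_2)=0$.

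A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Here the coefficients depend only on $K$. Together with Step 4, this proves (6).

*Step 6: the gadget.* Let $(p_n,q_n)$ be the $O(1)$ pairs that occur in (6). Define $Y_n(\phi)\in\mathbb R^k$ by $Y_n(\phi)_l=\xi_l\,\phi(p_n+t_lq_n)$. Then

$$|\mathcal T_{p_n,q_n}(\phi)|=|v^\top Y_n(\phi)|\le\|Y_n(\phi)\|_B.$$

By (5), (6) and Cauchy–Schwarz, there is a $C=O(1)$ with

$$[\phi(e_1)+\phi(e_2)-\phi(e_1+e_2)]^2\le\frac C\kappa\sum_n\|Y_n(\phi)\|_B^2=:E .$$

Only $O(1)$ lines through the origin are involved. Introduce one variable for each, namely the value of $\phi$ at a fixed nonzero point of that line. In particular, take $x_1=\phi(e_1)$, $x_2=\phi(e_2)$ and $x_3=\phi(e_1+e_2)$. Every assignment to these variables extends to a homogeneous function. Every entry of $Y_n$ is a multiple of one variable, so $E$ is a sum of $B$-terms with the first required property.

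If $x_3=x_1+x_2$, choose $\phi$ linear. Then $Y_n(\phi)=\phi(p_n)\xi+\phi(q_n)\zeta$ has $B$-norm $O(|x_1|+|x_2|)$. This gives the second property. ∎

The two remaining lower bounds share the following lemma.

**Lemma 6.** *Let $a,b\ge1$, let $\nu$ be a positive integer, and put $n=3\lceil b\rceil\nu$ and $m=18\lceil b\rceil$. Let $V_0\subseteq V$ be partitioned into cells of size $m$. Suppose that $L\ge0$ satisfies:*

- *$L(S)\ge1-|S\cap V_0|/n$ for all $S$;*
- *$aL(R\cup(V\setminus V_0))\le1/3$ for every $R$ consisting of one element of each cell.*

*Then, for some submodular penalty, a given algorithm making $N$ queries finds an $(a,b)$-approximation with error $1/4$ with probability at most $(N+1)2^{-\nu}$.*

*Proof.* Choose $R$ uniformly at random. With $S^0=S\cap V_0$, define the submodular functions

$$F_R(S)=\tfrac1n\min\big\{n,\ |S^0\setminus R|+\min\{|S^0\cap R|,\nu\}\big\},\qquad F_0(S)=\tfrac1n\min\{n,|S^0|\}.$$

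For a fixed $S$, fix $S'\subseteq S^0$ of size $\min\{n,|S^0|\}$. The count $|S'\cap R|$ is a sum of independent indicators with mean at most $n/m=\nu/6$. It exceeds $\nu$ with probability at most $(e/6)^\nu\le2^{-\nu}$. Otherwise $F_0(S)\ge F_R(S)\ge F_R(S')=F_0(S)$.

As in Theorem 3, with probability at least $1-(N+1)2^{-\nu}$, the output $\hat S$ has value $L(\hat S)+F_0(\hat S)\ge1$. On the other hand, the set $R\cup(V\setminus V_0)$ has $aL+bF_R\le1/3+b\nu/n\le2/3$. ∎

**Proof of Theorem 4.** The matrices of factor width at most two form a closed cone. By compactness, a finite $\kappa(B)$ is attained, and $\kappa(\cdot)$ is lower semicontinuous.

For the first part, let $M_B$ attain $\kappa(B)$. Each matrix $D^\top M_BD$ has factor width at most two. Their sum, plus the diagonal matrix of the separable part, is a valid reference $M$.

For the second part, put $\kappa=ab\log_2(2b)/(2c_k)<\kappa(B)$. For small $\eta>0$ we still have $\kappa<\kappa(B+\eta I)$, and every $(B+\eta I)$-loss is a $B$-loss. So we may assume $B\succ0$. For small $c_k$ we have $\kappa\ge C_k$, and Lemma 5 applies.

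Let $\nu=\lfloor c_kd/b^2\rfloor$, which we may assume is positive, and take $n,m$ as in Lemma 6. Form $n$ disjoint full binary trees, each with $m$ leaves and depth $\lceil\log_2m\rceil$. Give each node a variable, and replace each root variable by the constant $1$.

At each internal node place a copy of $E$ with fresh auxiliary variables, with the children as $x_1,x_2$ and the node as $x_3$. Let $\ell$ be $m/n$ times the sum of all copies. This uses $O(C_kb^2\nu)$ variables, which is at most $d$ for small $c_k$. Pad with dummy variables. Let $V_0$ be the set of leaves, with one cell per tree.

If all leaves of a tree are zero, its $m-1$ discrepancies $x_1+x_2-x_3$ sum to $-1$. Their squares then sum to at least $1/m$, so the tree contributes at least $1/n$ to the loss. Hence $L(S)\ge1-|S\cap V_0|/n$.

Now let $R$ contain one leaf of each tree. Assign $1$ along the paths from these leaves to the roots, and $0$ to the other nodes. Gadgets off these paths cost nothing, and each gadget on a path costs at most $C_k/\kappa$. For small $c_k$,

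$$aL(R\cup(V\setminus V_0))\le\frac{aC_km\lceil\log_2m\rceil}\kappa\le\frac14 .$$

Adding a sufficiently small multiple of $\|x\|^2$ makes $\ell$ a $B$-loss and keeps this quantity below $1/3$. Lemma 6 completes the proof. ∎

## B Proofs for Section 4

**Proof of Theorem 5.** Let $\nu=\lfloor cd/(b^2(1+a/s))\rfloor$, which we may assume is positive. Take $n,m$ as in Lemma 6, and put $u=\lceil3a/(s-1)\rceil\le1+6a/s$.

Let $V_0$ consist of $n$ groups, each made of $u$ cells of size $m$. Then $|V_0|=54\lceil b\rceil^2\nu u$, which is at most $d$ for small $c$.

Let the process be constant on each group, independent across groups, and of variance $(s-1)\sigma^2$. Let it vanish outside $V_0$. With $\sigma^2=1/((s-1)|V_0|)$, the total posterior variance is

$$L(S)=\frac1n\sum_{\text{groups }g}\frac1{1+(s-1)|S\cap g|}.$$

Each unobserved group contributes $1/n$, so $L(S)\ge1-|S\cap V_0|/n$. A set with one point in each cell has $L=1/(1+(s-1)u)\le1/(3a)$. Lemma 6 applies. ∎
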